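# The optimal dimension-free order of convergence for monotone equations with a scalar Jacobian at the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated Hager–Zhang projection method of Halilu et al. models the Jacobian by a multiple of the identity, and its stated rate is linear. We determine how far this rate can be improved when the model is exact at the solution. We assume that $F'(x^*)=\gamma I$ with $\gamma>0$ unknown, and that $F$ has a second-order expansion at $x^*$ with cubic remainder. The best order per evaluation of $F$ that can be guaranteed with constants independent of the dimension is then $p=1.7548\ldots$, the real root of $p(p-1)^2=1$. A matrix-free three-term method attains this order locally and evaluates $F$ only at feasible points. The matching lower bound holds for well-conditioned monotone quadratic maps on a ball. It covers the first $n$ points generated by any deterministic or randomized method in $\mathbb R^n$, and all points generated by any deterministic method in $\ell^2$.

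## 1. Introduction

Consider the system of nonlinear equations
$$F(x)=0,\qquad x\in\Phi, \tag{1}$$
where $\Phi$ is a nonempty closed convex subset of $H=\mathbb R^n$ or $H=\ell^2$, and $F:\Phi\to H$ is accessible only through its values. We write
$$F_k=F(x_k),\qquad \varepsilon_k=\|F_k\|,\qquad s_{k-1}=x_k-x_{k-1},\qquad y_{k-1}=F_k-F_{k-1}.$$

**Definition 1.1.** The map $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\Phi$. A sequence converges to $x^*$ with *R-order at least* $q>1$ if $\|x_k-x^*\|\le c^{\,q^k}$ for some $c\in(0,1)$ and all large $k$.

For large problems the Jacobian is often replaced by a scalar matrix. Barzilai and Borwein [2] do this through step lengths such as $\langle s_{k-1},y_{k-1}\rangle/\|y_{k-1}\|^2$. For monotone maps, such steps can be globalized by the hyperplane projection technique of Solodov and Svaiter [3], which was extended to convex constraints in [4].

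Halilu et al. [1] select the parameter of a Hager–Zhang direction [5] by matching it to the Newton direction under the approximation
$$F'(x_k)\approx\gamma_kI. \tag{2}$$
They state a Q-linear rate for the resulting method, AHZP [1, Theorem 3.7]. On most of their test problems the Jacobian at the solution really is a scalar matrix (Remark 3.2). This raises the question of how much acceleration the model (2) can give when it is correct at the solution.

Without structure of this kind, dimension-free rates are at best linear [6]. For fixed-point problems this remains true even with higher derivatives [7]. When the Hessian at a minimizer is scalar, Yang and Yuan [8] show that convergent Barzilai–Borwein trajectories are faster than every geometric sequence. In one variable, however, that method is the secant method, so its guaranteed order cannot exceed $1.618\ldots$.

The optimal orders in one variable are known. Inverse quadratic interpolation has order $1.839\ldots$, and interpolation of higher degree approaches $2$ [9]. Brent, Winograd and Wolfe [10] proved that $2$ cannot be exceeded. Woźniakowski [11] developed a theory of maximal order for operator equations, and Colbrook [12] recently proved the Kung–Traub conjecture for scalar methods without memory. To our knowledge, the optimal order under the model (2) has not been determined.

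The purpose of this paper is to determine it. Let $\varrho=1.3247\ldots$ be the real root of $\varrho^3=\varrho+1$, and put
$$p=\varrho^2=1.7548\ldots,\qquad\text{so that}\qquad p(p-1)^2=1 .$$
Under Assumption 3.1 (a scalar Jacobian at the solution and a cubic remainder) we prove the following.

* A feasible matrix-free method, started close enough to $x^*$, achieves $\|x_k-x^*\|\le2^{-p^k}$ with $k+1$ evaluations. The required closeness depends on neither the dimension nor $\Phi$ (Theorem 3.4).
* For every deterministic method there is a monotone quadratic problem on which the error after $k$ evaluations is at least $\exp(-Cp^k)$ for all $k<\dim H$ (Theorem 4.3).
* On a Gaussian quadratic problem in $\mathbb R^n$, every randomized method has error at least $n^{-Cp^k}$ for all $k<n$, with probability tending to one as $n\to\infty$ (Theorem 4.5).

Thus the secant order can be beaten in all dimensions at once. The order of inverse quadratic interpolation cannot be reached uniformly in the dimension, whatever smoothness or memory is available.

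Two classical ideas enter the lower bounds: perturbing a map without changing the observed values [10, 11], and hiding the solution in an unexplored direction [6]. The new difficulty is that each perturbation must keep the Jacobian exactly scalar at the displaced solution.

Section 2 presents the method and Section 3 analyses it. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. A new choice of the scalar step

Let $P_\Phi$ be the projection onto $\Phi$. It is nonexpansive, and
$$\langle x-P_\Phi[x],\,z-P_\Phi[x]\rangle\le0\qquad(z\in\Phi). \tag{3}$$

Suppose that $F'(x^*)=\gamma I$ and put $a=1/\gamma$. Inverting the Taylor expansion gives
$$x_j=x^*+aF_j+\varepsilon_j^2q_j+O(\varepsilon_j^3),$$
where $q_j$ depends only on the line spanned by $F_j$. If consecutive residuals are nearly parallel, the quadratic term is therefore nearly cancelled by the extrapolation
$$\beta_k=\frac{\varepsilon_k^2}{\varepsilon_{k-1}^2-\varepsilon_k^2},\qquad \bar x_k=x_k+\beta_ks_{k-1},\qquad \bar F_k=F_k+\beta_ky_{k-1}\qquad(k\ge1).$$
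The quality of the cancellation is measured by the computable number
$$r_k=\operatorname{dist}(F_k,\mathbb RF_{k-1})+\varepsilon_k\varepsilon_{k-1}.$$
For $k\ge2$ we form a Barzilai–Borwein quotient from the extrapolated pairs and shorten it slightly:
$$a_k=\frac{\langle\bar x_k-\bar x_{k-1},\bar F_k-\bar F_{k-1}\rangle}{\|\bar F_k-\bar F_{k-1}\|^2},\qquad \tau_k=a_k-k(r_k+r_{k-1}). \tag{4}$$
The search direction is
$$d_k=-\tau_kF_k+\beta_k(s_{k-1}-\tau_ky_{k-1}),\qquad\text{so that}\qquad x_k+d_k=\bar x_k-\tau_k\bar F_k. \tag{5}$$

**Remark 2.1.** For $H=\mathbb R$ and $\tau_k=a_k$, this is inverse quadratic interpolation [9]. The shortening in (4) eventually makes the step stop just short of $x^*$. This prevents the projection from destroying the alignment of the residuals when $x^*$ lies on the boundary of $\Phi$.

**Algorithm 1.**

*Input:* $x_0\in\Phi$.

*Step 1.* Evaluate $F_0$, and stop if $F_0=0$. Put $x_{-1}=P_\Phi[x_0-F_0]$ and evaluate $F_{-1}$. Abort if $y_{-1}=0$. Otherwise set $a_0=\langle s_{-1},y_{-1}\rangle/\|y_{-1}\|^2$ and $k=0$.

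*Step 2.* If $k\le1$, set $d_k=-a_0F_k$. Otherwise compute $d_k$ by (5).

*Step 3.* Set $x_{k+1}=P_\Phi[x_k+d_k]$ and evaluate $F_{k+1}$.

*Step 4.* Stop if $F_{k+1}=0$. Abort if $\varepsilon_{k+1}>\varepsilon_k/4$. Otherwise increase $k$ by one and go to Step 2.

**Remark 2.2.** The algorithm is well defined. At Step 2 we have $0<\varepsilon_j\le\varepsilon_{j-1}/4$ for $1\le j\le k$. Hence
$$\|\bar F_j-F_j\|\le\frac{\varepsilon_j^2}{\varepsilon_{j-1}-\varepsilon_j}\le\frac{\varepsilon_j}3,\qquad \|\bar F_k-\bar F_{k-1}\|\ge\frac23\varepsilon_{k-1}-\frac43\varepsilon_k\ge\frac{\varepsilon_{k-1}}3\quad(k\ge2). \tag{6}$$
Each iteration uses one evaluation, one projection and a fixed number of vector operations.

## 3. Convergence Analysis

For a bilinear map $B:H\times H\to H$, let $\|B\|=\sup\{\|B[u,v]\|:\|u\|,\|v\|\le1\}$.

**Assumption 3.1.** There are $x^*\in\Phi$, $M\ge1$, $\gamma\in[1/M,M]$ and a bilinear map $B$ with $\|B\|\le M$ such that
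$$\|F(x)-\gamma(x-x^*)-B[x-x^*,x-x^*]\|\le M\|x-x^*\|^3$$
for all $x\in\Phi$ with $\|x-x^*\|\le1/M$.

Algorithm 1 is not given $M$, $\gamma$ or $B$.

**Remark 3.2.** Suppose that on $\Phi$ the $i$th component of $F$ is $f(x^{(i)})$, where $f$ is $C^3$ near a zero $t$, $f'(t)>0$ and $(t,\dots,t)\in\Phi$. Then Assumption 3.1 holds with $M$ independent of $n$, because the componentwise product of $u$ and $v$ has norm at most $\|u\|\|v\|$. This covers, for instance, Problems 2, 3, 4 and 6 among the seven in [1]. The assumption itself does not require separability.

In this section, all constants, including those implied by $O(\cdot)$, depend only on $M$. Put $a=1/\gamma$ and
$$\mathcal N=\{x\in\Phi:\|x-x^*\|\le1/(4M^2)\}.$$
For $x\in\mathcal N$ and $e=x-x^*$ we have $\|F(x)-\gamma e\|\le2M\|e\|^2\le\gamma\|e\|/2$. Therefore
$$\tfrac\gamma2\|e\|\le\|F(x)\|\le\tfrac{3\gamma}2\|e\|\le1,\qquad \langle F(x),e\rangle\ge\tfrac\gamma2\|e\|^2. \tag{7}$$
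Substituting $e=aF(x)+O(\|F(x)\|^2)$ into the quadratic term gives
$$x=x^*+aF(x)-a^3B[F(x),F(x)]+O(\|F(x)\|^3). \tag{8}$$

**Lemma 3.3.** *Under Assumption 3.1 there are constants $c_0,C_1>0$ and an integer $K\ge2$ with the following property. Suppose Algorithm 1 reaches Step 2 with $k\ge2$, with $x_{k-2},x_{k-1},x_k\in\mathcal N$, and with $k\varepsilon_{k-1}\le c_0$. Then $x_{k+1}\in\mathcal N$ and*
$$\varepsilon_{k+1}\le C_1k\,\varepsilon_k(r_k+r_{k-1})\le\varepsilon_k/4. \tag{9}$$
*If also $k\ge K$, then*
$$r_{k+1}\le C_1k\,\varepsilon_kr_k\le r_k. \tag{10}$$

*Proof.* The implied constants below do not depend on $c_0$, which is chosen last.

Let $\theta_j$ be the sine of the angle between $F_j$ and $F_{j-1}$, so that $r_j=\varepsilon_j(\theta_j+\varepsilon_{j-1})$. Put $R=r_k+r_{k-1}$. We shall use
$$R\le3\varepsilon_{k-1},\qquad \varepsilon_k\varepsilon_{k-1}\le r_k. \tag{11}$$

Let $u_j=F_j/\varepsilon_j$ and $q_j=-a^3B[u_j,u_j]$. Since $\min_\pm\|u_j\pm u_{j-1}\|\le\sqrt2\,\theta_j$, we have $q_j-q_{j-1}=O(\theta_j)$. Also $(1+\beta_j)\varepsilon_j^2=\beta_j\varepsilon_{j-1}^2$. For $j=k-1,k$, formula (8) now yields
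$$\Delta_j:=\bar x_j-x^*-a\bar F_j=(1+\beta_j)\varepsilon_j^2\big(q_j-q_{j-1}+O(\varepsilon_{j-1})\big)=O(\varepsilon_jr_j).$$
By (4) and (6),
$$|a_k-a|\le3(\|\Delta_k\|+\|\Delta_{k-1}\|)/\varepsilon_{k-1}\le KR$$
for some integer $K\ge2$ depending only on $M$. Thus $\kappa=a-\tau_k$ satisfies
$$(k-K)R\le\kappa\le(k+K)R,\qquad x_k+d_k=x^*+\kappa\bar F_k+\Delta_k. \tag{12}$$

By (6), the component of $\bar F_k$ along $F_k$ is $\alpha F_k$ with $\alpha\in[2/3,4/3]$. Its orthogonal component has norm
$$\beta_k\varepsilon_{k-1}\theta_k\le2\varepsilon_kr_k/\varepsilon_{k-1}.$$
Since $\kappa=O(k\varepsilon_{k-1})$, it follows that
$$x_k+d_k=x^*+\kappa\alpha F_k+O(k\varepsilon_kr_k). \tag{13}$$
Nonexpansiveness gives $\|x_{k+1}-x^*\|=O(k\varepsilon_kR)$, and $kR\le3c_0$. For small $c_0$ this proves $x_{k+1}\in\mathcal N$ and, by (7), also (9).

Now let $k\ge K$. By (12), $0\le\kappa\alpha\gamma\le1$ when $c_0$ is small. Hence the point
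$$z=x^*+\kappa\alpha\gamma(x_k-x^*)$$
belongs to $\Phi$. It differs from $x^*+\kappa\alpha F_k$ by $O(\kappa\varepsilon_k^2)$, which is $O(k\varepsilon_kr_k)$ by (11). As $P_\Phi[z]=z$, formula (13) remains true with $x_{k+1}$ in place of $x_k+d_k$. Therefore
$$F_{k+1}=\gamma\kappa\alpha F_k+O(k\varepsilon_kr_k+\varepsilon_{k+1}^2).$$
Finally, (9) and (11) give $\varepsilon_{k+1}^2\le\varepsilon_{k+1}\varepsilon_k=O(k\varepsilon_kr_k)$. So both terms of $r_{k+1}$ are $O(k\varepsilon_kr_k)$. Enlarging $C_1$ and then decreasing $c_0$ proves (10). ∎

**Theorem 3.4.** *Suppose Assumption 3.1 holds. There is $\delta(M)>0$, independent of $H$ and $\Phi$, such that if $\|x_0-x^*\|\le\delta(M)$, then Algorithm 1 never aborts and its iterates satisfy*
$$\|x_k-x^*\|\le2^{-p^k}\qquad(k\ge0).$$
*Computing $x_k$ takes at most $k+1$ evaluations, all at points of $\Phi$.*

*Proof.* Assume $e=x_0-x^*\ne0$. Inequality (3) gives $\langle s_{-1}-F_0,s_{-1}-e\rangle\le0$. Hence
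$$\langle F_0,e\rangle\le\|s_{-1}\|(\|e\|+\varepsilon_0),$$
and (7) yields $\|s_{-1}\|\ge c\,\varepsilon_0$ for a constant $c>0$. Also $\|x_{-1}-x^*\|=O(\varepsilon_0)$. For small $\delta(M)$, formula (8) gives $s_{-1}=ay_{-1}+O(\varepsilon_0^2)$, and therefore $a_0=a+O(\varepsilon_0)$. Consequently $\|x_{k+1}-x^*\|=O(\varepsilon_0\varepsilon_k)$ for $k=0,1$. So the first two steps stay in $\mathcal N$ and do not abort.

Take $\delta(M)$ so small that $\varepsilon_0\le c_0$. Inductively $k\varepsilon_{k-1}\le k4^{1-k}\varepsilon_0\le c_0$. Thus Lemma 3.3 applies at every later step, and the algorithm never aborts.

Put $A=2\max\{C_1,M\}$, $U_k=A(k+2)\varepsilon_k$ and $V_k=A(k+2)r_k$. For $k\ge K+1$ we have $r_k\le r_{k-1}$. Since $k(k+3)\le(k+1)(k+2)$, inequalities (9) and (10) give
$$U_{k+1}\le U_kV_{k-1},\qquad V_{k+1}\le U_kV_k\qquad(k\ge K+1). \tag{14}$$
For small $\delta(M)$, the bounds
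$$U_k\le2^{-\varrho^{2k}},\qquad V_k\le2^{-\varrho^{2k+1}} \tag{15}$$
hold for $1\le k\le K+1$, and the first also holds for $k=0$. They extend to all larger $k$ by (14), because $\varrho^j+\varrho^{j+1}=\varrho^{j+3}$. By (7), $\|x_k-x^*\|\le U_k$. ∎

For monotone maps the method can be attached to any scheme that drives the residual to zero along a subsequence, as the projection methods of [1, 3, 4] are designed to do.

**Corollary 3.5.** *Suppose Assumption 3.1 holds and $F$ is monotone. Let $v_j\in\Phi$ satisfy $\liminf\|F(v_j)\|=0$. Run Algorithm 1 from $v_0,v_1,\dots$ in turn, moving on whenever it aborts. Then some run does not abort. That run stops at $x^*$ or converges to $x^*$ with R-order at least $p$.*

*Proof.* Monotonicity along the segment $[x^*,x]$, together with (7), gives
$$\|F(x)\|\ge\tfrac\gamma2\min\{\|x-x^*\|,1/(4M^2)\}\qquad(x\in\Phi).$$
So $x^*$ is the only zero, and a subsequence of $(v_j)$ tends to it. By Theorem 3.4, some run does not abort.

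If that run is infinite, then $\varepsilon_k\le4^{-k}\varepsilon_0$ and $x_k\to x^*$. Hence Lemma 3.3 and (14) hold for all large $k$, while $U_k,V_k\to0$. Choose $c<1$ so that (15), with $1/2$ replaced by $c$, holds at two consecutive large indices. The same induction completes the proof. ∎

## 4. Lower Bounds

A *method* chooses each point $x_k\in H$ as an arbitrary function of $F(x_0),\dots,F(x_{k-1})$. A *randomized method* also uses an independent random seed, and its rules are assumed measurable. Every evaluation is counted, including line search trials. An answer returned after $k$ evaluations is regarded as $x_k$.

The hard problems are the quadratic maps
$$F_{w,\gamma,B}(x)=\gamma(x-w)+B[x-w,x-w].$$
Let $\mathcal Q$ be the class of these maps for which $\|w\|$, $|\gamma-1|$ and $\|B\|$ are all at most $1/10$. Let $\Phi$ be the closed unit ball.

**Remark 4.1.** Every $F\in\mathcal Q$ satisfies Assumption 3.1 with $x^*=w$ and $M=2$. Moreover, $F-\mathrm{id}$ is $0.32$-Lipschitz on $\Phi$. Hence
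$$\hat F(x)=F(P_\Phi[x])+x-P_\Phi[x]$$
agrees with $F$ on $\Phi$, and is $\frac43$-Lipschitz and $\frac23$-strongly monotone on all of $H$. One value of $F$ determines one value of $\hat F$, and $\|x-w\|\ge\|P_\Phi[x]-w\|$. So the bounds below also hold for these globally monotone maps.

For a parameter $\omega\in(0,1)$, define
$$t_j=\omega^{\,10\varrho^j-j-4}\qquad(j\ge-1).$$
These numbers lie in $(0,1)$ and satisfy
$$t_{j+1}\le\omega t_j,\qquad t_jt_{j+1}\le t_{j+2},\qquad t_{j+3}=\omega^{j+2}t_jt_{j+1},\qquad t_{2k}\ge\omega^{10p^k}. \tag{16}$$
The first relation follows from $10(\varrho-1)/\varrho>2$. The second amounts to $10\varrho^{j+2}(\varrho-1)\ge j+3$, which follows from $\varrho>1.32$ and Bernoulli's inequality. The third follows from $\varrho^3=\varrho+1$.

Let $A_j$ be the affine hull of $x_0,\dots,x_j$. Call $w$ *$k$-separated* if
$$\|w-x_j\|\ge t_{2j}\quad\text{and}\quad\operatorname{dist}(w,A_j)\ge t_{2j+1}\qquad(0\le j\le k).$$
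The next lemma moves a separated solution without changing the observed values. Its two scales of movement correspond to the two recurrences in (14).

**Lemma 4.2.** *Let $w$ be $k$-separated and $0<\eta\le1/4$. Put $u=(w-x_k)/\|w-x_k\|$ and*
$$w'=w+su+v,\qquad\text{where}\quad|s|\le\eta\,t_{2k-1}t_{2k},\quad\|v\|\le\eta\,t_{2k}t_{2k+1}.$$
*Then $\|w'-w\|\le2\eta t_{2k+1}$, and the following hold.*

*(a) There is a linear operator $T$ with $\|T-I\|\le2\eta$ and $T(x_j-w)=x_j-w'$ for $j\le k$.*

*(b) Suppose $|\gamma-1|\le1/10$ and $\|B\|\le1/10$. There are $\gamma'=\chi\gamma$ and $B'$ such that*
$$F_{w',\gamma',B'}(x_j)=F_{w,\gamma,B}(x_j)\quad(j\le k),\qquad|\gamma'-\gamma|\le5\eta,\qquad\|B'-B\|\le54\eta.$$
*The factor $\chi\ge1/(1+2\eta)$ depends only on $w$, $s$ and the points $x_j$. It is smooth in $w$, and it equals $1$ when $s=0$.*

*Proof.* Write $h=t_{2k-1}$, $e=t_{2k}$ and $g=t_{2k+1}$. By (16), $he\le g\le e\le h\le1$. Thus $\|w'-w\|\le\eta(he+eg)\le2\eta g$.

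Put $\xi_j=x_j-w$ and $d=\|\xi_k\|\ge e$. For a closed affine set $A$ not containing $w$, the linear form
$$\xi\mapsto\frac{\langle P_A[w]-w,\xi\rangle}{\|P_A[w]-w\|^2}$$
equals $1$ on $A-w$ and has norm $1/\operatorname{dist}(w,A)$. Let $\lambda$, $m$ and $\mu$ be these forms for $A_{k-1}$, $\{x_k\}$ and $A_k$ respectively, with $\lambda=0$ if $k=0$. Their norms are at most $1/h$, $1/e$ and $1/g$.

The operator $T\xi=\xi-\mu(\xi)(w'-w)$ proves (a).

For (b), put $\ell=\lambda(\xi_k)$. The following identities hold at every $\xi\in\{\xi_0,\dots,\xi_k\}$:
$$1=\mu(\xi)\big(\lambda(\xi)+m(\xi)\big)-\lambda(\xi)m(\xi), \tag{17}$$
$$(1+\ell)\xi-\xi_k=(1+\ell)\lambda(\xi)\xi-\lambda(\xi)^2\xi_k. \tag{18}$$
For (17), note that $\mu=1$ and $(1-\lambda)(1-m)=0$ at these points. Identity (18) is immediate when $\lambda(\xi)=1$, and at $\xi_k$ both sides equal $\ell\xi_k$.

We have $|s(1+\ell)/d|\le\eta he(1/e+1/h)\le2\eta h$. Set
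$$\chi=\big(1+s(1+\ell)/d\big)^{-1}.$$
Then $1/(1+2\eta)\le\chi\le2$ and $|\chi-1|\le4\eta$, so $|\gamma'-\gamma|\le5\eta$. Since $u=-\xi_k/d$,
$$(x_j-w)-\chi(x_j-w')=\frac{\chi s}d\big((1+\ell)\xi_j-\xi_k\big)+\chi v .$$
By (17) and (18), the right side equals $D[\xi_j,\xi_j]$, where
$$D[\xi,\zeta]=\frac{\chi s}d\,\lambda(\xi)\big((1+\ell)\zeta-\lambda(\zeta)\xi_k\big)+\chi\Big(\mu(\xi)\big(\lambda(\zeta)+m(\zeta)\big)-\lambda(\xi)m(\zeta)\Big)v.$$
Its norm satisfies
$$\|D\|\le\chi\Big(2\eta+\frac{\eta e}h\Big)+\chi\eta eg\Big(\frac1{gh}+\frac1{ge}+\frac1{he}\Big)\le12\eta.$$

Let $S=T^{-1}$ and $B'[\xi,\zeta]=(B+\gamma D)[S\xi,S\zeta]$. For $j\le k$,
$$F_{w',\gamma',B'}(x_j)=\chi\gamma(x_j-w')+(B+\gamma D)[\xi_j,\xi_j]=\gamma\xi_j+B[\xi_j,\xi_j],$$
as required. Finally, $\|S\|\le2$ and $\|S-I\|\le4\eta$, so
$$\|B'-B\|\le4\gamma\|D\|+12\eta\|B\|\le54\eta.\qquad∎$$

### 4.1. Deterministic methods

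**Theorem 4.3.** *Let $0<\omega\le10^{-4}$. For every deterministic method on $H$ there is $F\in\mathcal Q$ whose solution satisfies $\|x^*\|\le\omega$ and*
$$\|x_k-x^*\|\ge\omega^{10p^k}\qquad\text{for all }0\le k<\dim H.$$
*In particular, no deterministic method on $\ell^2$ has R-order greater than $p$ on all these problems.*

*Proof.* We construct maps $F^{(k)}=F_{w_k,\gamma_k,B_k}\in\mathcal Q$ and answer the query $x_k$ with $F^{(k)}(x_k)$. Each map will agree with all earlier answers. With $w_{-1}=0$, we shall also have
$$\|w_k-x_k\|\ge2t_{2k},\qquad\operatorname{dist}(w_k,A_k)\ge2t_{2k+1},\qquad\|w_k-w_{k-1}\|\le6t_{2k}. \tag{19}$$
These conditions give $\|w_k\|\le12t_0\le\omega$, and $\|w_k-w_j\|\le12t_{2j+2}\le t_{2j+1}$ for $0\le j<k$. Hence they imply that $w_k$ is $k$-separated.

Suppose the construction has reached $k\ge-1$, with $k+1<\dim H$. The answers so far determine $x_{k+1}$. Let $u=(w_k-x_k)/\|w_k-x_k\|$, or any unit vector if $k=-1$. Since $\dim A_{k+1}\le k+1$, there is a unit vector $\nu$ normal to $A_{k+1}$.

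Choose $s=\pm4t_{2k+2}$ so that $\|w_k+su-x_{k+1}\|\ge4t_{2k+2}$. Then choose $v=\pm2t_{2k+3}\nu$ so that
$$|\langle w_k+su+v-x_0,\nu\rangle|\ge2t_{2k+3}.$$
The point $w_{k+1}=w_k+su+v$ satisfies (19).

If $k=-1$, take $\gamma_0=1$ and $B_0=0$. If $k\ge0$, then (16) lets us apply Lemma 4.2 with $\eta=4\omega^{2k+1}$. It supplies $\gamma_{k+1}$ and $B_{k+1}$ consistent with all answers. The accumulated changes of $\gamma$ and of $B$ are each at most $216\omega/(1-\omega^2)<1/10$, so $F^{(k+1)}\in\mathcal Q$.

In $\mathbb R^n$, take $F=F^{(n-1)}$. In $\ell^2$, the parameters converge in norm, and we take the limit map. It agrees with every answer, and its solution is $k$-separated for every $k$. In both cases $\|x_k-x^*\|\ge t_{2k}\ge\omega^{10p^k}$. ∎

**Corollary 4.4.** *Fix $M\ge2$ and $0<\delta\le\delta(M)$. Consider all monotone problems (1), in all finite dimensions, that satisfy Assumption 3.1 and come with a feasible starting point within $\delta$ of $x^*$. The least number of evaluations with which a deterministic method can guarantee error at most $\epsilon$ is*
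$$\frac{\log\log(1/\epsilon)}{\log p}+O_{M,\delta}(1)\qquad(\epsilon\to0).$$

*Proof.* The upper bound is Theorem 3.4. For the lower bound, start at the origin and apply Theorem 4.3 with $\omega=\min\{\delta,10^{-4}\}$, in a dimension larger than the number of evaluations. ∎

### 4.2. Randomized methods

The preceding map is adapted to the method. We now show that the same exponent holds on a random map chosen in advance.

**Theorem 4.5.** *Let $H=\mathbb R^n$ and $0<\sigma\le1/(100n^2)$. Let $\gamma-1$, the $n$ coordinates of $w$ and the $n^3$ coefficients of $B$ be independent $N(0,\sigma^2)$ variables. For every randomized method, with probability at least $1-11n\sigma$, we have $F_{w,\gamma,B}\in\mathcal Q$ and*
$$\|x_k-w\|\ge\sigma^{40p^k}\qquad(0\le k<n).$$

*Proof.* Conditioning on the seed, we may assume that the method is deterministic. Put $\omega=\sigma^4$ and $\eta=\sigma^3$. Let $|B|$ be the Euclidean norm of the coefficients of $B$, so that $\|B\|\le|B|\le n\|B\|$. By Markov's inequality,
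$$\|w\|^2+(\gamma-1)^2+|B|^2\le1/100 \tag{20}$$
fails with probability at most $300n^3\sigma^2\le3n\sigma$. The probability that $w$ is not $0$-separated is at most $t_0/\sigma\le\sigma$. We bound the probability that separation first fails at index $k+1$, for $0\le k\le n-2$.

*The conditional density.* Condition on the answers at $x_0,\dots,x_k$. This fixes $x_0,\dots,x_{k+1}$. Call $j$ *redundant* if, on polynomials of degree at most two, evaluation at $x_j$ is a linear combination of the earlier evaluations. A redundant answer is determined by the earlier ones. Let $J$ be the set of nonredundant indices $j\le k$.

If $w\notin A_k$, every polynomial of degree at most two agrees on $A_k$ with a quadratic form in $x-w$. To see this, multiply its lower-order terms by powers of the form $\mu$ from Lemma 4.2. So the tensors $(x_j-w)\otimes(x_j-w)$, $j\in J$, are linearly independent, and their Gram matrix $G(w)$ is positive definite. Put
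$$E(w,\gamma)=\|w\|^2+(\gamma-1)^2+\min\{|\tilde B|^2:\ F_{w,\gamma,\tilde B}\text{ gives the observed answers}\}.$$

For fixed points $x_j$ and fixed $(w,\gamma)$, the answers indexed by $J$ are Gaussian with covariance $\sigma^2G(w)\otimes I_n$. Hence the conditional density of $(w,\gamma)$ is
$$f(w,\gamma)=\text{const}\cdot\det G(w)^{-n/2}\exp\big(-E(w,\gamma)/(2\sigma^2)\big). \tag{21}$$
Adaptivity does not alter this formula, as one sees by applying Bayes' rule one answer at a time. Each new point $x_j$ is fixed by the preceding answers, and almost surely $w$ lies outside the Lebesgue null set $A_j$. A nonredundant answer then contributes the quotient of two successive Gaussian densities, and these quotients telescope.

*Moving the solution.* Let $\mathcal G$ be the set of $(w,\gamma)$ such that $w$ is $k$-separated and $E(w,\gamma)\le1/100$. At a point of $\mathcal G$, apply Lemma 4.2 to the minimizing $\tilde B$.

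Part (a) gives $G(w')\preceq(1+2\eta)^4G(w)$. By part (b), the triple of parameters moves by at most $2\eta+5\eta+54n\eta\le61n\eta$ in Euclidean norm. Therefore
$$E(w',\gamma')\le\big(\sqrt{E(w,\gamma)}+61n\eta\big)^2\le E(w,\gamma)+61n\eta .$$
Since $|J|\le n$, formula (21) yields
$$\chi f(w',\gamma')\ge\exp(-2\eta-4n^2\eta-31n\sigma)\,f(w,\gamma)\ge\tfrac12f(w,\gamma). \tag{22}$$

We use two kinds of maps $\Psi:(w,\gamma)\mapsto(w',\gamma')$, both injective on $\mathcal G$.

* A *translation* has $s=0$ and a fixed $v$. Its Jacobian determinant is $1=\chi$.
* A *radial move* has $v=0$ and a fixed $s\ge0$. Its derivative is block triangular, with determinant $(1+s/\|w-x_k\|)^{n-1}\chi\ge\chi$.

By (22) and a change of variables, both kinds satisfy
$$\int_{\Psi(Z)}f\ge\frac12\int_Zf\qquad\text{for measurable }Z\subset\mathcal G. \tag{23}$$

*The two failure events.* Let $i$ range over the integers in $[0,1/(2\sigma)]$. There are more than $1/(2\sigma)$ of them, and $2i\omega\le\eta$. By (16), the moves below are therefore permitted by Lemma 4.2.

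Let $Z_1\subset\mathcal G$ be the set on which $\|w-x_{k+1}\|<t_{2k+2}$. On $Z_1$, the number $\|w-x_k\|$ lies in an open interval of length $2t_{2k+2}$. The radial moves with $s=2it_{2k+2}$ increase this number by $s$, so they map $Z_1$ to pairwise disjoint sets. By (23), $\int_{Z_1}f\le4\sigma$.

Let $Z_2\subset\mathcal G$ be the set on which $\operatorname{dist}(w,A_{k+1})<t_{2k+3}$, and let $\nu$ be a unit normal to $A_{k+1}$. The translations with $v=2it_{2k+3}\nu$ map $Z_2$ to pairwise disjoint sets. Hence $\int_{Z_2}f\le4\sigma$.

If (20) holds and separation first fails at index $k+1$, then $(w,\gamma)\in Z_1\cup Z_2$. The total failure probability is thus at most $3n\sigma+\sigma+8(n-1)\sigma\le11n\sigma$. Outside this event, the map lies in $\mathcal Q$ and $\|x_k-w\|\ge t_{2k}\ge\sigma^{40p^k}$ for all $k<n$. ∎

**Remark 4.6.** Take $\sigma=n^{-3}$ and $k=n-1$, and let $n\to\infty$. Then $\|w\|\to0$ in probability, while the error is at least $n^{-120p^k}$ with probability tending to one. So if $q>p$, no randomized method can guarantee error at most $c^{\,q^k}$ with probability $1/2$, with $c<1$ and the starting radius both independent of $n$.

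## 5. Conclusion

When the scalar model (2) is exact at the solution, in the sense of Assumption 3.1, the linear rate stated in [1] can be improved locally to order $p=1.7548\ldots$ per evaluation. No conjugate gradient parameter, line search, memory or randomization gives a higher order with dimension-free constants, even for monotone quadratic maps.

The lower bounds have two limits. They concern the whole class of Assumption 3.1, so they do not exclude faster methods for separable problems. In $\mathbb R^n$ they cover only the first $n$ points, so they leave open the best asymptotic order in a fixed dimension $n\ge2$.
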